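# The exact complexity exponent of multilevel Monte Carlo learning for path-dependent payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo learning trains neural networks on single paths of a parametric stochastic differential equation (SDE) to approximate the map from parameters to prices. We determine the complexity exponent of this problem for smooth elliptic models and bounded Lipschitz path-dependent payoffs. Accuracy $\epsilon$ is attainable at cost $\epsilon^{-2-\kappa-o(1)}$, where $\kappa$ is a sum over the parameters. A spot price or strike contributes $1$, a volatility parameter $1/2$, an initial stochastic volatility $1/3$, a volatility of volatility $1/4$, and a drift parameter $0$. Sine networks with all weights trained by stochastic gradient descent attain this simulation cost. In every model satisfying a non-degeneracy condition, every randomized algorithm needs cost at least $c\epsilon^{-2-\kappa}$. The main tool is a sharp regularity theorem: although the payoff is only Lipschitz, its price has Hölder regularity of every order below $2$ in the volatility, below $3$ in the initial volatility, and below $4$ in the volatility of volatility.

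**Keywords:** deep learning, multilevel Monte Carlo, computational complexity, stochastic volatility, generalized coupling

## 1 Introduction

Let $S^y$ solve
$$dS_t=\mu(t,S_t,p)\,dt+\sigma(t,S_t,p)\,dW_t,\qquad 0\le t\le1,\tag{1.1}$$
where $S$ and the Brownian motion $W$ take values in $\mathbb R^n$. The input $y=(p,\xi)\in\mathbb R^d$ consists of parameters $p$ and the initial values $\xi$ of some components. The other initial values are fixed. Throughout, $\mu$, $\sigma$ and $\sigma^{-1}$ belong to $C_b^\infty$, that is, they are bounded with bounded derivatives of all orders.

The payoff depends on the paths $S_I$ of a nonempty set $I$ of components and on a subvector $v$ of $p$. Let $\mathcal V$ be the class of payoffs with
$$|V|\le1,\qquad |V(\omega,v)-V(\omega',v')|\le\|\omega-\omega'\|_\infty+|v-v'|.$$
The task is to approximate the price map
$$\bar P(y)=\mathbb E[V(S^y_I,v)]$$
on a compact box $Y\subset\mathbb R^d$ with nonempty interior.

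Let $P_h(y)$ be the payoff of the piecewise linear Euler path with step-width $h$, and let $h_l=2^{-l}$. The level estimators of Giles (2008) are
$$\hat Y_0=P_{h_0},\qquad \hat Y_l=P_{h_l}-P_{h_{l-1}}\quad(l\ge1),$$
with one Brownian path driving both terms. Building on Beck et al. (2021), Gerstner, Harrach, Roth and Simon (2021) train one network per level on single samples of $\hat Y_l$ and add the networks. For terminal payoffs they derive costs ranging from $\epsilon^{-3}$ to about $\epsilon^{-6}$. These bounds are conditional on assumed rates for the approximation, optimization and sampling errors. Their work leaves open which cost training actually achieves, and whether another method could do better.

For a single price, Creutzig et al. (2009) proved that multilevel Monte Carlo is optimal on Lipschitz path functionals, with cost $\epsilon^{-2}$ up to logarithms. Heinrich and Sindambiwe (1999) studied the complexity of finite-dimensional parametric integration, where the rate comes from the smoothness of the integrand. Our integrand is only Lipschitz, and using that regularity alone gives the exponent $2+d$. Berner, Grohs and Jentzen (2020) and Gonon (2023) proved learning guarantees for European payoffs in Black–Scholes type models, in the latter case including the optimization error.

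We show that the exponent on $\mathcal V$ is $2+\kappa$, with $\kappa$ determined by how the parameters enter (1.1). Section 2 states the regularity and complexity theorems. Sections 3 and 4 discuss extensions and conclude. The appendices contain the mathematical background and the proofs.

### 1.1 Introductory example

Let the payoff depend on a strike and on the path of the log-price $S^1$ in the model
$$dS^1=\mu_1\,dt+f(S^2)\,dW^1,\qquad dS^2=\mu_2\,dt+\nu\big(\varrho\,dW^1+\sqrt{1-\varrho^2}\,dW^2\big).\tag{1.2}$$
Here $f\in C_b^\infty$, $\inf f>0$ and $f'>0$. We take $\nu>0$ and $|\varrho|<1$ on $Y$, and modify the coefficients away from $Y$ to meet the standing assumption. Our results give the following table.

| Input | Critical smoothness of $\bar P$ | Contribution to $\kappa$ |
|---|---|---|
| spot $S^1_0$, strike | $1$ | $1$ each |
| initial volatility factor $S^2_0$ | $3$ | $1/3$ |
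| volatility of volatility $\nu$, correlation $\varrho$ | $4$ | $1/4$ each |
| parameters occurring only in $\mu_1,\mu_2$ | $\infty$ | $0$ |

With three drift parameters we have $d=8$, so Lipschitz regularity gives the exponent $10$. The true exponent is $29/6$.

## 2 Neural network training

We first determine the regularity of the target and then state the complexity theorem. Constants $c,C>0$ may depend on the model, on $Y$ and on fixed auxiliary choices, but never on $\epsilon$ or $V$.

### 2.1 Depth and regularity of the price map

**Definition 2.1.** The components in $I$ and the entries of $v$ have *depth* $0$. A component or an entry of $p$ that has no depth $\le k$ has depth $k+1$ if the row $\sigma_i$ depends on it for some component $i$ of depth $k$. All remaining variables have depth $\infty$. Put
$$\alpha_j=\begin{cases}2^k&\text{if }y_j\text{ is an entry of }p\text{ of depth }k,\\ 2^{k+1}-1&\text{if }y_j\text{ is the initial value of a component of depth }k,\end{cases}\qquad \kappa=\sum_{j=1}^d\frac1{\alpha_j},$$
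with $1/\infty=0$.

The upper bounds need no further assumption. The lower bounds require that no variable be redundant. Write $A=\sigma\sigma^\top$ and $\Gamma(f,g)=\nabla_xf^\top A\nabla_xg$. Let $A^{(k)}$ be the submatrix of $A$ indexed by the components of depth less than $k$.

Let $\mathcal A_0$ be the set of $C_b^\infty$ functions of $(t,x_I)$. Let $\mathcal A_{k+1}$ consist of all $\Phi(f_1,\dots,f_q)$ with $\Phi\in C_b^\infty$, where each $f_i$ lies in $\mathcal A_k$ or equals $\Gamma(f,g)$ for some $f,g\in\mathcal A_k$.

**Definition 2.2.** The model is *non-degenerate* if there are an interior point $\bar y=(\bar p,\bar\xi)$ of $Y$, a bounded connected open set $\mathcal U\ni S_0^{\bar y}$ and a ball $B$ around $\bar p$ such that, for every finite $k\ge1$:

- **(N1)** each coordinate $x_i$ of depth $k$ agrees on $[0,1]\times\mathcal U\times B$ with an element of $\mathcal A_k$;
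- **(N2)** the functions $\partial_{p_j}A^{(k)}(\cdot,\cdot,\bar p)$, for $p_j$ of depth $k$, are linearly independent on $[0,1]\times\mathcal U$.

Model (1.2) is non-degenerate. Indeed, $x_2$ is locally a smooth function of $A_{11}=f(x_2)^2$, and $(\nu,\varrho)\mapsto(A_{12},A_{22})=(f\nu\varrho,\nu^2)$ has a nonsingular Jacobian.

**Theorem 2.3 (regularity).** *Let $\alpha>0$ be a non-integer, and put $\|\bar P\|_{j,\alpha}=\sup_{y\in\mathbb R^d}\|z\mapsto\bar P(y+ze_j)\|_{C^\alpha(\mathbb R)}$.*

*(a) If $\alpha<\alpha_j$, then $\sup_{V\in\mathcal V}\|\bar P\|_{j,\alpha}<\infty$.*

*(b) If $\alpha>\alpha_j$ and the model is non-degenerate, then $\|\bar P\|_{j,\alpha}=\infty$ for some $V\in\mathcal V$.*

*Proof.* See Appendix B. ∎

Different volatilities generally give mutually singular path laws, so Girsanov's theorem does not apply directly. The idea is to steer one path towards the other at a rate $\lambda$. A volatility mismatch $\delta$ then leaves a distance of order $\delta/\sqrt\lambda$ and requires a drift of order $\delta\sqrt\lambda$. For $\lambda=\delta^{-2}$, a change of measure absorbs this drift, and the distance is only $\delta^2$. The squaring repeats at each depth.

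### 2.2 Multilevel Monte Carlo training

#### 2.2.1 Algorithm and cost

Fix a box $Y'$ containing $Y$ in its interior. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $Y$ and is supported in the interior of $Y'$. On each level use a network
$$\mathcal N(y)=m^{-1/2}\sum_{i=1}^m c_i\sin(w_i\cdot y+b_i).$$
Initialize independently with $c_i=0$, $w_i\sim N(0,D^2)$ and $b_i$ uniform on $[0,2\pi]$, where $D$ is a diagonal matrix.

On level $l$, perform $K$ gradient steps with learning rate $1$ on all weights. Each step uses the loss
$$\frac1{2M_l}\sum_{i=1}^{M_l}\Big(\mathcal N(y^{(i)})-\chi(y^{(i)})\hat Y_l^{(i)}(y^{(i)})\Big)^2,$$
with fresh uniform inputs $y^{(i)}\in Y'$ and one fresh Brownian path per input. Let $\mathcal N_l$ be the last iterate and $\hat{\mathcal N}=\sum_{l=0}^L\mathcal N_l$.

This is the scheme of Gerstner et al., with Euler paths, a cutoff and one hidden sine layer. We use their cost measure, which counts simulated time steps:
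$$C_{\mathcal N}=K\sum_{l=0}^LM_lh_l^{-1}.$$

For the lower bound, an *algorithm* is any measurable, randomized, adaptive procedure that knows the model, evaluates $V$ finitely often and returns a function $\hat P$ on $Y$. Evaluating $V(\omega,v)$ costs the least $N$ with $\omega\in\mathcal P_N$, and everything else is free. The increasing sets $\mathcal P_N$ may be either of the following:

- the continuous piecewise linear paths with at most $N$ pieces and arbitrary knots;
- any linear spaces with $\dim\mathcal P_N\le N$ chosen in advance, as in Creutzig et al. (2009).

#### 2.2.2 Complexity theorem

**Theorem 2.4.** *Let $0<\eta\le1$. Choose non-integers $\beta_j\in(0,\alpha_j)$ with $\sum_j1/\beta_j\le\kappa+\eta$. Let $L$ be minimal with $h_L\le\epsilon^{2+\eta}$, and take*
$$D=\operatorname{diag}(\epsilon^{-1/\beta_j}),\quad K=\lceil\epsilon^{-\eta}\det D\rceil,\quad M_l=\lceil h_l\epsilon^{-2-2\eta}\rceil,\quad m\ge K^5\epsilon^{-3}.$$
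*The following hold for all sufficiently small $\epsilon$.*

*(a) The trained networks satisfy*
$$\sup_{V\in\mathcal V}\mathbb E\|\bar P-\hat{\mathcal N}\|_{L^2(Y)}^2\le C\epsilon^2,\qquad C_{\mathcal N}\le C\epsilon^{-2-\kappa-5\eta}.$$

*(b) A piecewise polynomial multilevel estimator satisfies the same bounds even when every arithmetic operation, random number and coefficient evaluation is also counted.*

*(c) If the model is non-degenerate, every algorithm with $\sup_{V\in\mathcal V}\mathbb E\|\bar P-\hat P\|_{L^1(Y)}\le\epsilon$ has worst-case expected cost at least $c\epsilon^{-2-\kappa}$.*

*Proof.* See Appendix B. ∎

**Remark 2.5.** Take a scalar local volatility model with variable spot, $r$ payoff parameters and $s$ further volatility parameters satisfying (N2). Its exponent is $3+r+s/2$, whatever the number of drift parameters. In particular, no algorithm has a cost exponent on $\mathcal V$ that stays bounded as the parametrization of the volatility surface is refined.

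## 3 Extensions

### 3.1 Optimal $K_l$, $N_l$ and network structure

Gerstner et al. ask what can be gained from level-dependent numbers of steps $K_l$, several paths $N_l$ per input, other refinement factors, or level-dependent architectures. By Theorem 2.4(c), none of these lowers the exponent on $\mathcal V$ in a non-degenerate model. Their first experiment uses equally many steps on all levels and batch sizes proportional to multilevel Monte Carlo sample sizes. Part (a) shows that this allocation already gives the optimal exponent.

### 3.2 Other models and networks

The lower bound is a worst-case statement, and particular payoffs can be cheaper. The standing assumption excludes degenerate or unbounded coefficients, such as those of the unmodified Heston model. The width in part (a) can be polynomial in $1/\epsilon$, but it is not optimized and $C_{\mathcal N}$ does not charge for it. We prove optimality of the total operation count only for the estimator in part (b).

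## 4 Conclusion

For Lipschitz path-dependent payoffs in smooth, elliptic, non-degenerate models, multilevel Monte Carlo learning has the optimal simulation cost exponent $2+\kappa$. The number $\kappa$ can be read off from the dependence structure of the diffusion coefficient. A parameter contributes less to the cost when it is harder to identify from one slightly perturbed path. It remains open whether the factor $\epsilon^{-o(1)}$ can be replaced by logarithms.

## Appendix A. Mathematical background

### A.1 Known facts

Besides standard stochastic calculus, we use three results.

- **(F1)** The piecewise linear Euler path satisfies $\mathbb E\|S^y-\hat S^{y,h}\|_\infty^2\le Ch(1+|\log h|)$, uniformly in $y$ (Faure, 1992).
- **(F2)** Let $\alpha>0$ be a non-integer and $N>\alpha$ an integer. If $g:\mathbb R\to[-1,1]$ is continuous and its $N$-th differences with every step $t>0$ are bounded by $Ct^\alpha$, then $\|g\|_{C^\alpha}$ is bounded in terms of $C,N,\alpha$ (Triebel, 1983, Section 2.5).
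- **(F3)** The support of the law of $S^y$ consists of all continuous paths starting at $S_0^y$ (Stroock and Varadhan, 1972).

We write $\delta_k=\epsilon^{1/(2^{k+1}-1)}$, with the conventions $\delta_\infty=1$ and $2^{-\infty}=0$.

### A.2 An approximate change of measure

Adding a restoring drift and removing it by Girsanov's theorem is the generalized coupling method of Hairer, Mattingly and Scheutzow (2011). Kulik and Scheutzow (2020) use it for weak uniqueness and for sensitivities in the initial value. Here the restoring rate depends on time and depth, and we show that the resulting density is nearly polynomial in the parameter.

**Proposition A.1.** *Fix $j$ and $\eta\in(0,1)$. There are $C$ and $N_0$ such that, for all small $\epsilon$, all $\bar y\in\mathbb R^d$ and all $V\in\mathcal V$, the function*
$$z\mapsto\bar P(\bar y+z\epsilon^{3\eta+1/\alpha_j}e_j),\qquad |z|\le1,$$
*is uniformly within $C\epsilon^{1-\eta}$ of a polynomial of degree less than $N_0$.*

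*Proof.* Put $\tau=\epsilon^\eta$, $y(z)=\bar y+z\tau^3\epsilon^{1/\alpha_j}e_j$ and $\bar S=S^{\bar y}$. Let $k_i$ be the depth of component $i$. For processes write $\|U\|_q=\sup_t\|U_t\|_{L^q}$, where $q\ge2$. All estimates are uniform in $\bar y$ and $z$.

**Step 1: scales.** For $k\in\{0,1,\dots,\infty\}$ define
$$s_k(t)=\max\{\sqrt t,\delta_k\},\qquad \rho_k=\frac{(\epsilon s_k)^{2^{-k}}}{s_k},\qquad\lambda_k=\frac1{\tau^2s_k\rho_k}.$$
Then $\rho_k(t)=\min\{\delta_k,(\epsilon\sqrt t)^{2^{-k}}/\sqrt t\}$ for $t>0$. This is nonincreasing in $t$ and nondecreasing in $k$, and
$$\rho_0=\epsilon,\qquad\rho_\infty=1,\qquad\epsilon^{2^{-k}}\le\rho_k\le\rho_k(0)=\delta_k.\tag{A.1}$$
Since $s_{k+1}\ge s_k$,
$$\rho_{k+1}\le(\epsilon s_k)^{2^{-k-1}}/s_k=\tau\rho_k\sqrt{\lambda_k}.\tag{A.2}$$
Moreover $|\rho_k'/\rho_k|\le1/(2s_k^2)$ almost everywhere, while $\rho_k\le s_k$ gives $\lambda_k\ge s_k^{-2}$. Hence
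$$\tilde\lambda_k:=\lambda_k+\rho_k'/\rho_k\ge\lambda_k/2.\tag{A.3}$$

Let $\rho=\operatorname{diag}(\rho_{k_i})$ and $\Lambda=\operatorname{diag}(\lambda_{k_i})$. For $f\in C_b^\infty$ and $u\in\mathbb R^n$ put
$$[f](u,z)=\tau^{-3}\big(f(t,\bar S_t+\tau^3\rho u,p(z))-f(t,\bar S_t,\bar p)\big).$$
Suppose $f$ depends only on $t$ and on variables of depth at most $k$. By (A.1) and monotonicity in $k$, each such variable is perturbed with a scale factor at most $\tau^3\rho_k$. Taylor's formula therefore gives:

**(T)** The function $[f]/\rho_k$ vanishes at $(0,0)$ and is $C$-Lipschitz in $(u,z)$. For each $N$, it differs by at most $C_N\tau^{3N}(1+|u|)^{N+1}$ from a polynomial in $(u,z)$ of degree at most $N$ with uniformly bounded adapted coefficients.

**Step 2: the steered process.** Let
$$dZ=\big(\mu(t,\bar S,\bar p)-\Lambda(Z-\bar S)\big)dt+\sigma(t,Z,p(z))\,dW,\qquad Z_0=S_0^{y(z)},$$
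and write $Z=\bar S+\tau^3\rho U$. By (A.1), each $U^i_0$ is $0$ or $z$. With $k=k_i$, variation of constants gives
$$U^i_t=U_0^ie^{-\int_0^t\tilde\lambda_k}+\int_0^te^{-\int_r^t\tilde\lambda_k}\,\frac{\rho_{k+1}}{\rho_k}\,\frac{[\sigma_i](U_r,z)}{\rho_{k+1}}\,dW_r=:\mathcal M(U)^i_t.$$
By (A.2) and (A.3),
$$\int_0^te^{-2\int_r^t\tilde\lambda_k}\frac{\rho_{k+1}^2}{\rho_k^2}\,dr\le\tau^2\int_0^te^{-\int_r^t\lambda_k}\lambda_k\,dr\le\tau^2.$$
The row $\sigma_i$ depends only on $t$ and on variables of depth at most $k+1$. So (T) and the Burkholder and Minkowski inequalities yield, for adapted processes $U',U''$,
$$\|\mathcal M(U')-\mathcal M(U'')\|_q\le C_q\tau\|U'-U''\|_q,\qquad\|\mathcal M(0)\|_q\le C_q.$$
The norm $\|U\|_q$ is finite because $Z$ solves a Lipschitz SDE. For small $\epsilon$ it follows that
$$\|U\|_q\le C_q,\qquad\|U-\mathcal M^N(0)\|_q\le C_{q,N}\tau^N.\tag{A.4}$$

For $i\in I$ we have $Z^i-\bar S^i=\tau^3\epsilon U^i$. This process has drift of modulus at most $|U^i|/\epsilon$ and a bounded diffusion coefficient. Its supremum over an interval of length at most $\epsilon^2$ therefore has $L^q$ norm at most $C_q\epsilon$. Summing $q$-th powers over $\lceil\epsilon^{-2}\rceil$ intervals, with $q\ge2/\eta$, gives
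$$\big(\mathbb E\|Z_I-\bar S_I\|_\infty^2\big)^{1/2}\le C\epsilon^{1-\eta}.\tag{A.5}$$

**Step 3: dependence on $z$.** Call a family $F(z)$ of adapted processes or random variables *almost polynomial* if the following holds for every $q,N$ and all small $\epsilon$. We have $\|F(z)\|_q\le C$, and there is a polynomial $\Pi(z)$, with coefficients of the same kind as $F$, such that $\|F(z)-\Pi(z)\|_q\le C\tau^N$. The constant and the degree may depend on $q,N$, but not on $\epsilon$ or $\bar y$.

This property is preserved by sums, by products (use Hölder's inequality), and by linear maps that are independent of $z$ and uniformly bounded in each $\|\cdot\|_q$. By (T), it is also preserved by substitution into $[f]/\rho_k$. Thus every $\mathcal M^N(0)$ is almost polynomial. By (A.4), so is $U$.

Define
$$\theta=\sigma^{-1}(t,Z,p(z))\Big(\tau^3[\mu](U,z)+\tau\,(U^i/s_{k_i})_{i\le n}\Big).$$
Then $dZ=\mu(t,Z,p(z))\,dt+\sigma(t,Z,p(z))(dW-\theta\,dt)$. Since $s_0\le s_k\le1$, property (T) with $k=\infty$ shows that $s_0\theta/\tau$ is almost polynomial. For small $\epsilon$,
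$$\int_0^1\tau^2s_0^{-2}\,dt=\tau^2\big(1+2\log(1/\epsilon)\big)\le\tau.$$
Consequently $\ell=\int_0^1\theta\cdot dW-\frac12\int_0^1|\theta|^2dt$ is almost polynomial, and
$$\|\ell\|_q\le C_q\sqrt\tau,\qquad\Big\|\int_0^1|\theta|^2dt\Big\|_q\le C_q\tau.\tag{A.6}$$

**Step 4: removing the drift.** Let $\Omega_0=\{\int_0^1|\theta|^2dt<1\}$. By (A.6) with large $q$, $\mathbb P(\Omega_0^c)\le C\epsilon^2$. Let $\tilde\theta$ equal $\theta$ until $\int_0^t|\theta|^2$ reaches $1$, and $0$ afterwards. Its stochastic exponential $\mathcal E$ at time $1$ satisfies $\mathbb E\mathcal E=1$ and $\mathbb E\mathcal E^2\le e$.

Under $\mathcal E\,d\mathbb P$, the process $W-\int\tilde\theta\,dt$ is a Brownian motion. The solution of (1.1) with input $y(z)$ driven by it has the law of $S^{y(z)}$. On $\Omega_0$ this solution equals $Z$ by pathwise uniqueness, and $\mathcal E=e^\ell$. The Cauchy–Schwarz inequality, (A.5) and $|v(z)-\bar v|\le\epsilon$ now give
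$$\big|\bar P(y(z))-\mathbb E[1_{\Omega_0}e^\ell\,V(\bar S_I,\bar v)]\big|\le C\epsilon^{1-\eta}.$$

On $\Omega_0$ we have $|e^\ell-\sum_{i<N}\ell^i/i!|\le|\ell|^N(1+\mathcal E)$. Take $N\ge2/\eta$. By (A.6) and the bound on $\mathbb P(\Omega_0^c)$,
$$\mathbb E\Big|1_{\Omega_0}e^\ell-\sum_{i<N}\ell^i/i!\Big|\le C\epsilon.$$
The sum is almost polynomial, so it is within $C\epsilon$ in $L^1$ of a polynomial $\Pi(z)$ of bounded degree. Since $V(\bar S_I,\bar v)$ does not depend on $z$, the required polynomial is $\mathbb E[\Pi(z)V(\bar S_I,\bar v)]$. ∎

### A.3 Recovering parameters from a perturbed path

The lower bound needs statistics that tolerate every perturbation of the path of size $2\epsilon$. We iterate a lagged realized covariance of the type introduced by Zhou (1996). For estimation of the volatility of volatility from unperturbed data, see Hoffmann (2002) and Vetter (2015).

Call $\omega$ *admissible* if $\|\omega-S^y_I\|_\infty\le2\epsilon$. In this subsection, $O(\gamma)$ denotes a quantity bounded, simultaneously for all admissible $\omega$, by a random variable whose $L^q$ norm is at most $C_q\gamma$ for every $q$. The constants are uniform in $y$, $\epsilon$ and the time grid. Write $f_t=f(t,S_t^y,p)$.

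Let $h^{-1}$ be an integer, $t_i=ih$ and $R\ge1$. Call $f$ *$(h,R)$-observable* if there are maps $\hat f_i$ on path space, independent of $y$, such that
$$\hat f_i(\omega)=f_{t_i}+\zeta_i+O(Rh),\qquad0\le i<h^{-1}.$$
Here $\zeta_i=O(\sqrt h)$ does not depend on $\omega$, is $\mathcal F_{t_{i+1}}$-measurable, and satisfies $\mathbb E[\zeta_i\mid\mathcal F_{t_i}]=0$.

**Lemma A.2.** *Let $N\ge4$ be an integer with $R:=\epsilon N^{2^k}\in[1,N]$. Then every $f\in\mathcal A_k$ is $(1/N,R)$-observable, with constants depending on $f$.*

*Proof.* For $k=0$, take $\hat f_i(\omega)=f(t_i,\omega(t_i))$ and $\zeta_i=0$.

For the step from $k$ to $k+1$, the induction hypothesis with $N^2$ in place of $N$ makes $\mathcal A_k$ $(h,R)$-observable for $h=N^{-2}$. Subsampling makes it $(1/N,R)$-observable. Composition with $\Phi\in C_b^\infty$ preserves observability by Taylor's formula, the new noise being $\nabla\Phi\cdot\zeta_i$. It remains to treat $\Gamma(f,g)$ for $f,g\in\mathcal A_k$.

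On the grid of width $h$, let $\zeta_i,\zeta'_i$ be the noises of $f,g$. Let $a_i,a'_i$ be the increments over $[t_i,t_{i+1}]$ of the martingale parts of $f_t,g_t$. Put
$$q_i=(\hat f_{i+1}-\hat f_i)(\hat g_{i+2}-\hat g_{i-1}).$$
Since $R\le h^{-1/2}$,
$$q_i=(a_i-\zeta_i+\zeta_{i+1})(a'_{i-1}-\zeta'_{i-1}+a'_i+a'_{i+1}+\zeta'_{i+2})+O(Rh^{3/2}).$$
The products with equal indices add up to
$$a_ia'_i+(\zeta_{i+1}a'_{i+1}-\zeta_ia'_i),$$
and the bracket telescopes in $i$. Each product with unequal indices is a martingale difference of size $O(h)$ at its larger index. So is $a_ia'_i-\int_{t_i}^{t_{i+1}}\Gamma(f,g)_t\,dt$, at index $i$.

For $0\le b<N$, Burkholder's inequality therefore gives
$$N\sum_{i=bN+1}^{bN+N-3}q_i=N\int_{b/N}^{(b+1)/N}\Gamma(f,g)_t\,dt+\bar\zeta_b+O(R/N).$$
Here $\bar\zeta_b=O(N^{3/2}h)=O(N^{-1/2})$ is $\mathcal F_{(b+1)/N}$-measurable and centered given $\mathcal F_{b/N}$. The boundary terms contribute $O(Nh)=O(1/N)$.

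By Itô's formula, the normalized integral equals $\Gamma(f,g)_{b/N}$, plus another term with the properties of $\bar\zeta_b$, plus $O(1/N)$. Thus the left-hand side is the required statistic. ∎

We use two consequences, valid for small $\epsilon$. First, take $N=\lceil\delta_k^{-2}\rceil$. Then $\delta_k^{-1}\le R\le C\delta_k^{-1}$, so for $f\in\mathcal A_k$,
$$\hat f_0(\omega)=f_0+O(\delta_k).\tag{A.7}$$

Second, take $N=\lceil\epsilon^{-2^{-k}}\rceil$, so that $1\le R\le C$. Let $F$ be a vector with entries in $\mathcal A_k$, and let $\Phi\in C_b^\infty$. For all admissible $\omega$,
$$\sup_{p'\in B}\Big|\frac1N\sum_{i<N}\Phi(\hat F_i(\omega),p')-\int_0^1\Phi(F_t,p')\,dt\Big|\le\Xi,\qquad\mathbb E\,\Xi\le C\epsilon^{2^{-k}}.\tag{A.8}$$
Indeed, replacing $\Phi(\hat F_i,p')$ by $\Phi(F_{t_i},p')+\nabla_F\Phi(F_{t_i},p')\cdot\zeta_i$ costs $O(1/N)$, uniformly in $p'$. The remaining difference does not depend on $\omega$. By Itô's formula and the orthogonality of martingale differences, it and each of its $p'$-derivatives have $L^2$ norm at most $C/N$. Sobolev's embedding on $B$ gives (A.8).

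**Lemma A.3.** *In a non-degenerate model there are a box $Y_0\subset Y$ and constants $c_0,C_0>0$ with the following property. For small $\epsilon$ there are events $\Omega_y$, $y\in Y_0$, with $\mathbb P(\Omega_y)\ge2c_0$, such that if $x$ is a path of $S^y$ on $\Omega_y$ and $x'$ is a path of $S^{y'}$ on $\Omega_{y'}$, then*
$$\|x_I-x'_I\|_\infty+|v-v'|\le2\epsilon\quad\Longrightarrow\quad|y_j-y'_j|\le C_0\epsilon^{1/\alpha_j}\ \text{ whenever }\alpha_j<\infty.$$

*Proof.* We take $Y_0$ to be a small box around $\bar y$, on which $S_0^y\in\mathcal U$ and $p\in B$. For entries $p_j,p_{j'}$ of finite depth $k\ge1$ define, with the Frobenius inner product,
$$\Psi_j(t,x,p,p')=\big\langle A^{(k)}(t,x,p)-A^{(k)}(t,x,p'),\ \partial_{p_j}A^{(k)}(t,x,\bar p)\big\rangle,$$
$$\Sigma_k(x)_{jj'}=\int_0^1\big\langle\partial_{p_j}A^{(k)},\partial_{p_{j'}}A^{(k)}\big\rangle(t,x_t,\bar p)\,dt.$$
The matrix $A^{(k)}$ depends only on $t$ and on variables of depth at most $k$. Its entries are $\Gamma(x_i,x_{i'})$ with $i,i'$ of depth less than $k$. By (N1), on $[0,1]\times\mathcal U\times B\times B$ we can thus write $\Psi_j=\Phi(F,p')$ as in (A.8). The vector $F$ lists $t$, the coordinates of depth at most $k$, and the entries of $A^{(k)}$.

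The independence in (N2) is witnessed at finitely many points, which by continuity may be given distinct positive times. A continuous path in $\mathcal U$ from $S_0^{\bar y}$ through these points makes every $\Sigma_k$ positive definite. For some $\gamma>0$, this path lies in the open set $\mathcal O$ of paths in $\mathcal U$ for which all eigenvalues of all $\Sigma_k$ exceed $\gamma$.

By (F3) and the weak continuity of the law of $S^y$, we can choose $c_0>0$ and shrink $Y_0$ so that $\mathbb P(S^y\in\mathcal O)\ge3c_0$ on $Y_0$. Apply (A.7) to the coordinates of finite depth and (A.8) to the $\Psi_j$. Let $\Omega_y$ be the event that $S^y\in\mathcal O$ and that each of these finitely many error bounds is at most a large constant times its stated order. Markov's inequality gives $\mathbb P(\Omega_y)\ge2c_0$.

Given $x,x'$ as in the statement, $\omega=x_I$ is admissible for both. Hence (A.7) proves the claim for the initial values. Since $\Psi_j(t,x'_t,p',p')=0$, applying (A.8) to both paths gives
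$$\Big|\int_0^1\Psi_j(t,x_t,p,p')\,dt\Big|\le C\epsilon^{2^{-k}}.$$
Let $\Delta_k$ be the part of $p-p'$ of depth $k$. By Taylor's formula, the vector of these integrals differs from $\Sigma_k(x)\Delta_k$ by at most
$$C'\operatorname{diam}(Y_0)|\Delta_k|+C'\sum_{i<k}|\Delta_i|,$$
where $C'$ depends only on $\sigma$. Shrink $Y_0$ so that $C'\operatorname{diam}(Y_0)\le\gamma/2$. As $|\Delta_0|=|v-v'|\le2\epsilon$, induction gives $|\Delta_k|\le C\epsilon^{2^{-k}}$. ∎

**Lemma A.4.** *There is $c_1>0$ such that, for $N=\lfloor c_1\epsilon^{-2}\rfloor$, small $\epsilon$ and all $y$,*
$$\mathbb P\big(\operatorname{dist}(S_I^y,\mathcal P_N)\le\epsilon\big)\le c_0.$$

*Proof.* Fix $i\in I$ and a large integer $H$. Split $[0,1]$ into $M=HN$ equal intervals. Let $Q\omega\in\mathbb R^M$ list the second differences of $\omega^i$ at the endpoints and midpoint of each interval. Then $|Q\omega|\le4\sqrt M\|\omega\|_\infty$.

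Freezing $\sigma_i$ at the left endpoints gives $QS_I^y=g+r$ with $\mathbb E|r|^2\le C/M$. Given the past, each entry $g_b$ is centered Gaussian with variance in $[c/M,C/M]$. The normalized entries are independent standard normals, so $\mathbb P(|g|^2\ge c/2)\to1$ uniformly in $y$.

If $\mathcal P_N$ is a linear space, the projection of $g$ onto $Q\mathcal P_N$ has expected squared norm at most $C/H$, because the $g_b$ are uncorrelated. If $\mathcal P_N$ consists of piecewise linear paths, vectors in $Q\mathcal P_N$ have at most $N$ nonzero entries. The sum of the $N$ largest $g_b^2$ is at most $(N\sum_bg_b^4)^{1/2}$, whose expectation is at most $C/\sqrt H$.

In both cases, for large fixed $H$ and then large $N$, we obtain $\operatorname{dist}(QS_I^y,Q\mathcal P_N)\ge c'>0$ with probability at least $1-c_0$. On that event $\operatorname{dist}(S_I^y,\mathcal P_N)\ge c'/(4\sqrt{HN})$, which exceeds $\epsilon$ if $c_1$ is small. ∎

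## Appendix B. Proofs

**Proof of Theorem 2.3(a).** Choose $\eta$ so small that $(1-\eta)/(3\eta+1/\alpha_j)>\alpha$, and take $N_0>\alpha$ in Proposition A.1. The $N_0$-th differences of $\bar P$ in direction $e_j$ with step $t=\epsilon^{3\eta+1/\alpha_j}/N_0$ are at most $C\epsilon^{1-\eta}\le Ct^\alpha$. This covers all small $t$, and $|\bar P|\le1$ covers the others. Since $\bar P$ is continuous, (F2) applies. ∎

**Proof of Theorem 2.4(a).** The network is analyzed in the lazy regime (Chizat, Oyallon and Bach, 2019), with the random feature kernel of Rahimi and Recht (2007).

Put $J=\det D\le\epsilon^{-\kappa-\eta}$. Since $h_l\epsilon^{-2-2\eta}\ge\epsilon^{-\eta}/2$,
$$C_{\mathcal N}\le C(L+1)J\epsilon^{-2-3\eta}\le C\epsilon^{-2-\kappa-5\eta}.\tag{B.1}$$
By (F1), uniformly in $y$,
$$\mathbb E\hat Y_l(y)^2\le\nu_l:=C(l+1)h_l,\qquad|\bar P-\mathbb EP_{h_L}|\le C\epsilon.\tag{B.2}$$

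Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $Y'$, and put $\|f\|_*^2=\mathbb E\|f\|^2$. Let $T$ be the integral operator on this space with kernel
$$G(y,y')=\tfrac12e^{-|D(y-y')|^2/2}.$$
Then $0\le T\le1/2$.

*Step 1: linearization.* Fix $l$. Write the $k$-th iterate as $f_k=c^{(k)}\cdot\phi_k$, where $\phi_k(y)$ is the vector of hidden outputs divided by $\sqrt m$. Thus $|\phi_k|\le1$, and the labels $z^{(i)}$ are bounded by $2$.

The output weights obey $c^{(k+1)}=(1-B_k)c^{(k)}+r_k$ with $0\le B_k\le1$ and $|r_k|\le2$. Hence $|c^{(k)}|\le2K$ and $|f_k|\le2K$. Each step therefore moves the vector of hidden weights and biases by at most $CK^2/\sqrt m$, and moves $\phi_k(y)$ by at most $CK^2/m$ on $Y'$.

Initially, $\phi_0(y)\cdot\phi_0(y')$ has mean $G(y,y')$ and variance at most $1/m$. It follows that
$$f_{k+1}=f_k-\frac1{M_l}\sum_i\big(f_k(y^{(i)})-z^{(i)}\big)G(\cdot,y^{(i)})+E_k,\qquad\|E_k\|_*\le C\Big(\frac{K^4}m+\frac K{\sqrt m}\Big).$$
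By the choice of $m$, $\sum_{k<K}\|E_k\|_*\le C\epsilon^{3/2}$.

*Step 2: sampling error.* Put $g_l=\chi\,\mathbb E\hat Y_l$. Since $f_0=0$,
$$f_k=\big(1-(1-T)^k\big)g_l+\sum_{i<k}(1-T)^{k-1-i}(X_i+E_i),\tag{B.3}$$
where the centered batch noises $X_i$ are martingale differences. Mercer's expansion gives
$$\|(1-T)^iG(\cdot,y)\|^2\le G(y,y)\sup_{0\le\lambda\le1}\lambda(1-\lambda)^{2i}\le\frac1{i+1}.$$
Let $F=\max_{k\le K}\|f_k\|_*$. The noise part of (B.3) then has squared $\|\cdot\|_*$ norm at most
$$C\,\frac{1+\log K}{M_l}\,(\nu_l+F^2).$$
The prefactor tends to zero because $M_l\ge\epsilon^{-\eta}/2$. Also $\|g_l\|^2\le\nu_l$ and $\epsilon^3\le C\nu_l$. So (B.3) yields $F^2\le C\nu_l$, and then
$$\big\|\mathcal N_l-\big(1-(1-T)^K\big)g_l\big\|_*\le C\epsilon^{1+\eta}\log(1/\epsilon)+C\epsilon^{3/2}.$$
The same operator acts on every level, so the $g_l$ telescope. With $u=\chi\bar P$, summation and (B.2) give
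$$\|\hat{\mathcal N}-u\|_*\le\|(1-T)^Ku\|+C\epsilon.$$

*Step 3: approximation and optimization error.* Let $\psi_0$ be a tensor product of even Schwartz functions on $\mathbb R$ whose Fourier transforms have compact support and equal $1$ near $0$. Put $g(y)=e^{-|y|^2/2}/(2|Y'|)$. Define Schwartz functions $\psi_i$ by $\hat\psi_i=\hat\psi_0/\hat g^{\,i}$, and set $u_i=J\psi_i(D\,\cdot)*u$. Then
$$\|u_i\|_\infty\le C_i,\qquad u_{i-1}=Jg(D\,\cdot)*u_i.$$
Each factor of $\psi_0$ has integral $1$ and vanishing higher moments. Smoothing one coordinate at a time and using Theorem 2.3(a),
$$\|u-u_0\|_\infty\le C\sum_jD_{jj}^{-\beta_j}\le C\epsilon.$$

The support of $u$ has positive distance from the complement of $Y'$, and every $D_{jj}$ is a positive power of $1/\epsilon$. Hence $\int_{\mathbb R^d\setminus Y'}|u_i|$ decays faster than every power of $\epsilon$, and so does $\|u_{i-1}-JTu_i\|$. For $q=\lceil1/\eta\rceil$ this gives $\|u_0-J^qT^qu_q\|\le C\epsilon$. Finally, $\|(1-T)^KT^q\|\le(q/K)^q$, so
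$$\|(1-T)^Ku\|\le C\epsilon+C(J/K)^q\le C\epsilon.$$
Since $u=\bar P$ on $Y$, the error bound follows. ∎

**Proof of Theorem 2.4(b).** Split the $j$-th side of $Y$ into $\lceil D_{jj}\rceil$ equal parts. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $\max_j\beta_j$ in each variable. Its rank is at most $CJ$. It is a product of commuting one-dimensional projections, so Theorem 2.3(a) gives
$$\|\bar P-\Pi\bar P\|_{L^2(Y)}\le C\sum_jD_{jj}^{-\beta_j}\le C\epsilon.$$
Use an orthonormal basis whose elements are supported in single cells. Estimate the coefficients of $\Pi\,\mathbb E\hat Y_l$ by sample means from $KM_l$ independent paths at uniform inputs, and add the levels. By (B.2), the bias is at most $C\epsilon$ and the total variance is at most $\sum_lCJ\nu_l/(KM_l)\le C\epsilon^2$. Each sample changes a bounded number of coefficients, so the operation count is bounded as in (B.1). ∎

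**Proof of Theorem 2.4(c).** We use Bakhvalov's method of random signs (Novak, 1988). Take $N$ from Lemma A.4, and remove from $\Omega_y$ the event that $\operatorname{dist}(S_I^y,\mathcal P_N)\le\epsilon$. Then $\mathbb P(\Omega_y)\ge c_0$.

Partition $Y_0$ into congruent boxes. If $\alpha_j<\infty$, give them a $j$-th side between $2C_0\epsilon^{1/\alpha_j}$ and $4C_0\epsilon^{1/\alpha_j}$. Leave the other directions undivided. Keep every second box in each divided direction. This leaves boxes $Q_1,\dots,Q_J$ with $J\ge c\epsilon^{-\kappa}$ and total volume at least $2^{-d}|Y_0|$.

Let $B_i$ be the set of pairs $(x_I,v)$ for which $y\in Q_i$ and $x$ is a path of $S^y$ on $\Omega_y$. By Lemma A.3, these sets have mutual distance at least $2\epsilon$ in the metric $\|\omega-\omega'\|_\infty+|v-v'|$. Put
$$V_i=\big(\epsilon-\operatorname{dist}(\cdot,B_i)\big)_+.$$
These payoffs have three properties:

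1. The sets $\{V_i>0\}$ are disjoint, and $\sum_i\varsigma_iV_i\in\mathcal V$ for all signs $\varsigma_i$.
2. An evaluation in $\{V_i>0\}$ costs more than $N$.
3. The price of $V_i$ is at least $c_0\epsilon$ on $Q_i$.

Choose the signs independently and uniformly. Suppose an algorithm has worst-case expected cost at most $JN/2$. By properties 1 and 2, the expected number of sets $\{V_i>0\}$ that it never visits is at least $J/2$.

Fix $i$, and condition on the algorithm's randomness and on all signs except $\varsigma_i$. Whether $\{V_i>0\}$ is ever visited does not depend on $\varsigma_i$. If it is not visited, the output does not depend on $\varsigma_i$ either. By property 3 and the triangle inequality, the $L^1(Q_i)$ error averaged over $\varsigma_i$ is then at least $c_0\epsilon|Q_i|$.

Summing over $i$, the average $L^1(Y)$ error is at least $2^{-d-1}c_0|Y_0|\epsilon$, and some choice of signs attains this bound. Since $JN\ge c\epsilon^{-2-\kappa}$, rescaling $\epsilon$ by a constant proves the claim. ∎

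**Proof of Theorem 2.3(b).** Suppose that $\alpha>\alpha_j$ and $\|\bar P\|_{j,\alpha}<\infty$ for every $V\in\mathcal V$. The linear map $V\mapsto\bar P$ is defined on the Banach space of bounded Lipschitz payoffs and is continuous into the supremum norm. By the closed graph theorem, $\sup_{V\in\mathcal V}\|\bar P\|_{j,\alpha}<\infty$.

The proof of Theorem 2.4(b) then works with $\beta_j=\alpha$ and gives cost at most $C\epsilon^{-2-\sum_i1/\beta_i-4\eta}$. Take $\eta$ small and the other $1/\beta_i$ close to $1/\alpha_i$. The resulting exponent is smaller than $2+\kappa$, contradicting Theorem 2.4(c). ∎
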